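# The Sample Size Needed for Exact Selection of Smooth Groups in High-Dimensional Gaussian Linear Regression

Claude

*Autonomous unpublished manuscript*

We study exact variable selection in a linear model with $p$ ordered features, whose at most $s$ nonzero coefficients form at most $K$ contiguous groups. Within a group the coefficients share a sign and have size at least $a$. The squares of the within-group $m$th differences sum to at most $R^2$. The design and the noise are Gaussian, and groups and gaps have at least polylogarithmic length. For independent features, the sample size needed for error probability $\delta\in[1/p,1/\log p]$ is shown to be asymptotic to

$$\frac{8\sigma^2\log(K/\delta)}{a^2}+P_m\left\{\frac{8R^2s^{2m}\log(K/\delta)}{a^2}\right\}^{1/(2m+1)},$$

where $P_m$ is Pinsker's constant. We assume that $s\le p/2$, that both $s$ and this sample size exceed $K$ by a polylogarithmic factor, and that the second term is $o(s/\log p)$. The noiseless case is included. A polynomial-time selector attains the threshold without knowing $K$, $s$, $a$, $R$ or $\sigma$. For a bounded number of twice differentiable effect profiles bounded away from zero, with bounded noise variance, the threshold is of order $s^{1/5}$ up to a logarithm. In the same setting the spline-lasso needs order $s\log p$ observations to recover the signs, however it is tuned. We also find the exact threshold for known, well-conditioned stationary covariances with nonnegative correlations, when $R/a$ tends to zero or infinity.

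KEY WORDS: Exact support recovery; Generalized cross-validation; Pinsker's constant; Sharp threshold; Spline-lasso.

## 1. INTRODUCTION

Let $(x_1,y_1),\dots,(x_n,y_n)$ be independent observations from the linear model

$$y_i=x_i^T\beta+\varepsilon_i,\qquad i=1,\dots,n,$$

or $Y=X\beta+\varepsilon$ in matrix form. The $p$ features have a natural order, such as position on a chromosome or in a spectrum. The task is to find $S=\{j:\beta_j\ne0\}$.

With ordered features, the relevant ones tend to occur in runs. The fused lasso (Tibshirani et al. 2005) favors effects that are constant along each run. For effects that vary smoothly, Guo et al. (2016) proposed the spline-lasso

$$\hat\beta_{\rm spline}=\arg\min_b\Big\{\frac1n\|Y-Xb\|^2+\lambda_1\|b\|_1+\lambda_2\|\Delta^2b\|^2\Big\},\tag{1}$$

where $\Delta^m b$ is the vector of $m$th differences. They also proposed a concave version, the spline-MCP. Their work raises two questions.

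1. Their simulations have 71 observations and 79 nonzero coefficients, and yet nearly the right model can be selected. Their selection theorems assume eigenvalue and bias conditions involving the penalized Gram matrix, and do not quantify what smoothness saves. How small can $n$ be?

2. In those simulations the cross-validated spline-lasso often predicts well, but its specificity never exceeds 0.47. The authors see a conflict between smoothing and selection, and suggest working in stages. Could better tuning make (1) select exactly, and how should a staged method choose its smoothing parameter?

In this article we answer both questions for Gaussian designs, under the conditions of Section 2.1. Exact selection has a sharp threshold

$$n^*=\sigma^2/v+d.$$

Here $v$ is the largest noise variance per coefficient at which the edges of all groups can be located. The term $d$ is the number of degrees of freedom of the minimax smoother at that noise level, and it can be a small power of $s$. The threshold is attained by smoothing inside the groups, leaving the coefficients near the edges unpenalized, and tuning by generalized cross-validation (GCV). In contrast, no tuning of (1) recovers the signs with fewer observations than a constant times $\log p$ times the longest group length, when $s\le p^{\vartheta}$ for some $\vartheta<1$.

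Several lines of earlier work are related. Without structure, the lasso needs about $2s\log(p-s)$ observations (Wainwright 2009). Ndaoud and Tsybakov (2020) select in polynomial time from order $s\log(p/s)+\sigma^2a^{-2}\log p$ observations. Guarantees based on group structure still require at least order $s$ observations (Baraniuk et al. 2010; Liu et al. 2025). Fewer can suffice for binary coefficients (Gamarnik and Zadik 2022) or piecewise constant ones (Xu and Fan 2021). For quadratic smoothness penalties, Hebiri and van de Geer (2011) and Huang et al. (2011) give sufficient conditions for selection. Wu, Koyejo, and Pillow (2019) study the gain from smooth groups numerically. We know of no earlier sharp threshold for this problem.

Some of our tools are borrowed. The smoother and its least favorable prior are due to Pinsker (1980). Splitting the sample and debiasing a pilot estimate follows Ndaoud and Tsybakov (2020), and screening followed by local tests appears in Ke, Jin, and Fan (2014). Our edge estimator is a mixed-model association statistic (Yu et al. 2006). The link between residuals and the variance of a debiased estimator appears in Bellec and Zhang (2023).

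Section 2 states the results and describes the selector. Section 3 gives examples and Section 4 discusses limitations. All proofs are in the Appendix.

## 2. METHODOLOGY AND MAIN RESULTS

We first define the threshold and show that no method succeeds below it. We then construct a selector that succeeds above it, and compare it with the spline-lasso.

### 2.1 The Threshold

Let $x_i\sim N(0,\Sigma)$ and $\varepsilon_i\sim N(0,\sigma^2)$ be independent, with $\sigma\ge0$. The covariance is known and stationary:

$$\Sigma_{jk}=\frac1{2\pi}\int_{-\pi}^{\pi}\cos\{(j-k)\omega\}f(\omega)\,d\omega,\qquad \Sigma_{jj}=1.$$

The spectral density $f$ is even and continuous, with $0<f_-\le f\le f_+$. Write $\|b\|_\Sigma^2=b^T\Sigma b$ and $\Omega=\Sigma^{-1}$. The innovation variance of the features is

$$\kappa=\exp\Big\{\frac1{2\pi}\int_{-\pi}^\pi\log f(\omega)\,d\omega\Big\}\le1.$$

Limits are taken as $p\to\infty$. The density $f$ and the integer $m\ge1$ are fixed, and all other parameters may depend on $p$. Put $\ell=\lceil(\log p)^{2m+2}\rceil$.

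A *group* is a maximal run of nonzero coefficients. For $a>0$ and $R\ge0$, let $\Theta=\Theta(K,s,a,R)$ consist of all $\beta\in\mathbb R^p$ with the following properties.

1. There are at most $K$ groups, of total length at most $s$.
2. Each group has length at least $8\ell$. There are at least $8\ell$ zeros between consecutive groups and at both ends of $\beta$.
3. Within each group the coefficients share a sign and satisfy $|\beta_j|\ge a$.
4. The within-group roughness satisfies $\sum_{\mathcal G}\|\Delta^m\beta_{\mathcal G}\|^2\le R^2$, where the sum is over groups $\mathcal G$.

Let $\delta$ be the target error probability and $L=\log(K/\delta)$. We define $v$ in three cases.

**Case I: Independent features.** Here $\Sigma=I$, $R$ is arbitrary, and $v=a^2/(8L)$.

**Case II: Correlated features, small roughness.** Here all $\Sigma_{jk}\ge0$, $R/a\to0$, and $v=a^2/(8L)$.

**Case III: Correlated features, large roughness.** Here all $\Sigma_{jk}\ge0$, $R/a\to\infty$, and

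$$v=\min\Big\{\frac{a^2}{8L},\ \frac{\kappa a^2}{2(\sqrt L+\sqrt{L'})^2}\Big\},\qquad L'=\log\frac{\min(K,R^2/a^2)}{\delta}.$$

In every case set

$$n^*=\frac{\sigma^2}{v}+d,\qquad d=P_m\Big\{\frac{f(0)R^2s^{2m}}{v}\Big\}^{1/(2m+1)},\tag{2}$$

where

$$P_m=(2m+1)^{1/(2m+1)}\Big\{\frac m{\pi(m+1)}\Big\}^{2m/(2m+1)}.$$

**Condition A.**

1. $s\le p/2$ and $1/p\le\delta\le1/\log p$.
2. $K\ell=o(\min\{s,n^*\})$.
3. $d\log p=o(s)$.

Condition A2 makes the cost of finding the groups approximately a lower-order term. Condition A3 says that smoothing reduces the dimension by more than a logarithmic factor.

**Theorem 1.** Suppose that Condition A and one of Cases I–III hold, and fix $\alpha\in(0,1)$. If $n\le(1-\alpha)n^*$, then

$$\delta^{-1}\inf_{\hat S}\sup_{\beta\in\Theta}P(\hat S\ne S)\to\infty.$$

The infimum is over all selectors, including those that know $K,s,a,R$ and $\sigma$. In Cases I and II, if also $\log(1/\delta)=o(\log K)$, the minimax error probability tends to one.

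The two terms in (2) have a simple interpretation. When an edge is tested, the unexplained part of the smooth signal acts as extra noise. At noise level $v$ per coefficient, the minimax prediction error for that signal is about $vd$. The balance $nv=\sigma^2+vd$ gives (2).

In Case III, the roughness budget allows about $R^2/a^2$ edges to be disguised by changes to neighboring coefficients, which brings in $\kappa$. The sum of square roots parallels the threshold for sparse normal means (Butucea et al. 2018).

### 2.2 A Selector That Attains the Threshold

The selector uses a small constant $\eta>0$ and a large integer constant $h$. Split the data into three parts $(Y_i,X_i)$, of sizes $n_1=n_2=\lfloor\eta n\rfloor$ and $n_3=n-n_1-n_2$. If no group is found, or some step is undefined, return the empty set.

**Step 1: Pilot estimate.** Bisect $\{1,\dots,p\}$ recursively, as evenly as possible. For a node $J$ of the resulting tree, let $\mathcal P_J$ be the polynomials of degree less than $m$ on $J$, extended by zero. Take an orthonormal basis of $\mathcal P_{\rm root}$. For each node $J$ with children $J'$ and $J''$, add an orthonormal basis of $(\mathcal P_{J'}\oplus\mathcal P_{J''})\ominus\mathcal P_J$, which has at most $m$ elements.

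These vectors form an orthogonal matrix $\Psi$, a discrete version of the basis of Alpert (1993). Compute the square-root lasso (Belloni, Chernozhukov, and Wang 2011)

$$\tilde\beta\in\arg\min_b\big\{n_1^{-1/2}\|Y_1-X_1b\|+\lambda\|\Psi^Tb\|_1\big\},\qquad\lambda=9\sqrt{f_+\log p/n_1}.$$

**Step 2: Approximate groups.** Put

$$z=\tilde\beta+\Omega X_2^T(Y_2-X_2\tilde\beta)/n_2,\qquad\hat\varsigma^2=\|Y_2-X_2\tilde\beta\|^2/n_2.$$

Divide the indices into consecutive blocks of length $\ell$, dropping any remainder. Flag a block if the average of $z$ over it exceeds $\hat\varsigma\log p/\sqrt{n_2\ell}$ in absolute value. Let $\hat K$ be the number of maximal runs of flagged blocks.

Let $Z$ be the set of indices within distance $2\ell$ of an endpoint of a run. The part of a run outside $Z$ is its *core*.

**Step 3: Smoothing on the cores.** Let $E$ be the space of vectors supported on $Z$ and the cores. Let $\Pi$ be the $\Sigma$-orthogonal projection onto $\{b:b_Z=0\}$. On $\Pi E$ define the quadratic form

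$$q(c)=\min\Big\{\sum_{\text{cores }J}\|\Delta^mb_J\|^2:\ b\in E,\ \Pi b=c\Big\}.$$

When $\Sigma=I$, this is simply the roughness on the cores. Let $\phi_i$ be a $\Sigma$-orthonormal eigenbasis of $q$, with eigenvalues $\mu_i$. Let $G$ have columns $X_3\phi_i$, and put $A=X_3\Omega_{\cdot Z}\Omega_{ZZ}^{-1/2}$.

For each $\nu\in\{(1+\eta)^{-k}:1\le k\le p\}$, set $w_i=(1-\sqrt{\mu_i/\nu})_+$ and round every weight above $1-\eta$ up to one. Put $t=n_3-\sum_iw_i$. If $t>0$, solve

$$(\hat\gamma,\hat\theta)=\arg\min_{\gamma,\theta}\Big\{\|Y_3-A\gamma-G\theta\|^2+t\sum_i(w_i^{-1}-1)\theta_i^2\Big\},\tag{3}$$

with $\theta_i=0$ whenever $w_i=0$.

Let $Q$ be the matrix that maps a response to its residual in (3) when $A$ is omitted, so that $0\preceq Q\preceq I$. Among the values of $\nu$ with $t>0$ and $\operatorname{tr}Q\ge\eta n$, choose the first that minimizes

$$\hat v=\|Y_3-A\hat\gamma-G\hat\theta\|^2/(\operatorname{tr}Q)^2.\tag{4}$$

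This is a GCV score (Golub, Heath, and Wahba 1979). Set $\hat\beta_Z=\Omega_{ZZ}^{1/2}\hat\gamma$.

**Step 4: Exact edges.** Consider each index $k$ within distance $\ell$ of the left endpoint of a run. On the window $W=\{k-h,\dots,k+h-1\}$, use the norm

$$\|u\|_{(k)}^2=u_W^T(\Omega_{WW})^{-1}u_W.$$

Define the convex sets

$$\mathcal C_k^{(2)}=\{c\in\mathbb R^W:c_j=0\text{ for }j<k\},$$

$$\mathcal C_k^{(1)}=\{c\in\mathcal C_k^{(2)}:\|\Delta^m(c_k,\dots,c_{k+h-1})\|\le a/h\}.$$

The index $k$ passes Test $i$ if $\hat\beta_W$ lies within distance $r_i=(1+\eta)\sqrt{2\hat vL_i}$ of $\mathcal C_k^{(i)}$. The tests used depend on the case.

- Case I uses only Test 2, with $L_2=\log(\hat K/\delta)$.
- Case II uses only Test 1, with $L_1=L$.
- Case III uses both, with $L_1=L$ and $L_2=L'$.

The estimated left edge is the largest $k$ that passes a test in use. Right edges are treated by reflection, and $\hat S$ is the union of the resulting intervals.

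**Theorem 2.** Suppose that Condition A and one of Cases I–III hold, and fix $\alpha\in(0,1)$. There are $\eta$ and $h$, depending only on $\alpha$, $m$ and $f$, such that for $n\ge(1+\alpha)n^*$ the selector above satisfies

$$\delta^{-1}\sup_{\beta\in\Theta}P(\hat S\ne S)\to0.$$

Theorems 1 and 2 together show that the minimax sample size is $(1+o(1))n^*$. The selector requires only polynomially many convex programs and matrix decompositions. In Case I it uses none of $K,s,a,R,\sigma$. In Cases II and III, only Step 4 uses $K$, $a$ or $R$.

The proof shows that (4) estimates the noise level of the edge coefficients. Once these are left unpenalized, a prediction criterion therefore tunes the smoother for selection as well.

The proofs also give bounds outside the three cases. For every admissible $f$ and every $R$, under Condition A, Theorem 1 holds with $v=a^2/(8L)$. Likewise, Theorem 2 holds with $v=\kappa a^2/(8L)$ and the rule of Case I. The sample size is thus always determined within a factor $1/\kappa$.

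### 2.3 Comparison With the Spline-Lasso

The next result holds for each individual $\beta$ and for all tuning parameters at once.

**Proposition 1.** Fix $\vartheta\in(0,1)$ and let $s\le p^\vartheta$. There is $c>0$, depending only on $\vartheta$ and $f$, with the following property. Suppose that $\beta\in\Theta$ has a group of length $N$ and that $n\le cN\log p$. Then, with probability tending to one, no minimizer of (1) with any $\lambda_1>0$ and $\lambda_2\ge0$ has the sign vector of $\beta$.

## 3. EXAMPLES

Take $m=2$, for which $P_2\approx0.399$. Let $K$ be fixed, $s=\lfloor p^\vartheta\rfloor$ and $\delta=1/p$. Suppose that each group has length of order $s$ and samples a profile on $[0,1]$ with bounded second derivative. This corresponds to $R^2\asymp s^{-3}$.

*Profiles bounded away from zero.* With $a\asymp1$ and $\sigma=O(1)$, Condition A holds and

$$n^*\asymp(s\log p)^{1/5}.$$

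The spline-lasso needs at least order $s\log p$ observations, the fifth power of this number. Since $n^*\ll s$, the support is found exactly at sample sizes where even noiseless data and a known support would not determine $\beta$.

*Profiles that taper linearly to zero.* Now $a\asymp1/s$, and

$$n^*\asymp\sigma^2s^2\log p+s^{3/5}(\log p)^{1/5}.$$

At low noise this is still far below $s$.

*Autoregressive features.* The correlated design of Guo et al. (2016) has $\Sigma_{jk}=2^{-|j-k|}$, so $f(0)=3$ and $\kappa=3/4$. Both examples above fall under Case II. Compared with independent features, the first term of (2) is unchanged and the second is multiplied by $3^{1/5}\approx1.25$.

## 4. DISCUSSION

For smooth groups, the sample size for exact selection depends on the support size only through the degrees of freedom $d$. The multiplicity cost is $\log(K/\delta)$ rather than $\log(p/\delta)$. These results support the suggestion of Guo et al. (2016) to separate smoothing from selection: a staged method attains the information limit, while (1) can miss it by a power of $s$.

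The results are asymptotic, and we have not optimized the power of $\log p$ in $\ell$. We assume a Gaussian design with known covariance and a common sign within each group. For correlated features with $R\asymp a$, or with some negative correlations, the threshold is determined only within the factor $1/\kappa$. Proposition 1 does not cover the spline-MCP or the thresholded spline-lasso.

## APPENDIX

Throughout, $\eta$ is small in terms of $\alpha$, $m$ and $f$, and constants in $O(\eta)$ depend only on these three. The constants $c$ and $C$ may also depend on $\eta$ and $h$.

We write w.h.p. for "with probability $1-o(\delta)$, uniformly in $\beta$." Since $n^*\gg\ell\ge(\log p)^4$, failure probabilities $Cpe^{-c\ell}$ and $Cpe^{-cn^*}$ qualify. Note also that $\log\log p\le L\le2\log p$.

We use two standard facts about an $N\times k$ standard Gaussian matrix $A$ (Vershynin 2018).

- **(G1)** With probability at least $1-2e^{-x^2/2}$, every unit vector $u$ satisfies $|\,\|Au\|-\sqrt N\,|\le\sqrt k+x$.
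- **(G2)** Let $0\preceq Q\preceq I$ be nonrandom, $k=o(N)$ and $\eta'>0$ fixed. Then $\|A^TQA-(\operatorname{tr}Q)I\|_{\rm op}\le\eta'N$ with probability at least $1-Ce^{-cN}$. This follows from Bernstein's inequality on a $1/4$-net of the sphere.

### Two Lemmas Used in Both Theorems

Given at most $K$ disjoint intervals, call a vector *clamped* if it is supported on their union and vanishes at the first $m$ and last $m$ points of each. Its within-interval roughness then equals $\|\Delta^mb\|^2$ computed on all of $\mathbb Z$.

**Lemma A.1.** Let the intervals have total length $s'$. Let $\mathcal N(\mu)$ count the eigenvalues at most $\mu$ of $\|\Delta^mb\|^2$ relative to $\|b\|_\Sigma^2$ on the clamped vectors. As $\mu\to0$, uniformly over the intervals,

$$\mathcal N(\mu)=(1+o(1))\frac{s'}\pi\{f(0)\mu\}^{1/(2m)}+O(K).\tag{A.1}$$

Moreover, a clamped $b$ with $\|\Delta^mb\|^2\le\mu\|b\|_\Sigma^2$ satisfies $\max_jb_j^2\le C\mu^{1/(2m)}\|b\|_\Sigma^2$.

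*Proof.* On a cycle of length $N$, the roughness has eigenvalues $\{2\sin(\pi j/N)\}^{2m}$. The number of these at most $\mu$ is $(1+o(1))N\mu^{1/(2m)}/\pi+O(1)$. Clamping imposes at most $2m$ linear constraints, under which cyclic and ordinary roughness agree. The min–max principle gives (A.1) for $\Sigma=I$.

For general $f$ and any $\eta'>0$, continuity gives $|f(\omega)-f(0)|\le\eta'+C_{\eta'}\{2\sin(\omega/2)\}^{2m}$. By Parseval's identity,

$$\big|\,\|b\|_\Sigma^2-f(0)\|b\|^2\big|\le\eta'\|b\|^2+C_{\eta'}\|\Delta^mb\|^2.$$

Thus $\|b\|_\Sigma^2=(f(0)+o(1))\|b\|^2$ uniformly over vectors with $\|\Delta^m b\|^2=O(\mu)\|b\|^2$. A second use of min–max gives (A.1).

Finally, telescoping and Hölder's inequality in the Fourier domain give

$$b_j^2\le2\|b\|\|\Delta b\|\le2\|b\|^{2-1/m}\|\Delta^mb\|^{1/m}.\qquad\square$$

For $d>0$, define $\nu_*$ by

$$\frac s\pi\{f(0)\nu_*\}^{1/(2m)}=\frac{m+1}m\,d.\tag{A.2}$$

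Condition A3 gives $\nu_*\to0$, and (2) gives

$$R^2/\nu_*=vd/(2m+1).\tag{A.3}$$

Suppose that eigenvalues $\mu_i$ obey (A.1) with $s'\sim s$, and put $w_i^*=(1-\sqrt{\mu_i/\nu_*})_+$. We have $\int_0^1(1-x^m)\,dx=m/(m+1)$ and $\int_0^1(1-x^m)^2dx=2m^2/\{(m+1)(2m+1)\}$. Integration by parts against $\mathcal N$ therefore gives

$$\sum_iw_i^*=d+o(d)+O(K),\qquad\sum_i(w_i^*)^2=\frac{2m\,d}{2m+1}+o(d)+O(K).\tag{A.4}$$

If (A.1) holds only as an upper bound, with $O(K\ell)$ in place of $O(K)$, then so does (A.4).

The next lemma is a version of known ridge regression asymptotics (e.g., Dobriban and Wager 2018). We prove it in the uniform form needed here.

**Lemma A.2.** Fix $C_0,\eta'>0$. Let $G$ be an $N\times k$ standard Gaussian matrix with $k\le C_0N$. Let $\Lambda=\operatorname{diag}(\lambda_i)$ with $0\le\lambda_i\le C_0/N$, and put $Q=(I+G\Lambda G^T)^{-1}$. Define $t>0$ by

$$t+\sum_iw_i=N,\qquad w_i=\frac{\lambda_it}{1+\lambda_it}.$$

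Then $t\ge N/(1+C_0^2)$. For each $\theta\in\mathbb R^k$, with probability at least $1-Ce^{-cN}$,

$$\Big|\frac{\operatorname{tr}Q}t-1\Big|\le\eta',\qquad\|QG\theta\|^2\le(1+\eta')\,t^2\,\frac{\sum_i(1-w_i)^2\theta_i^2}{N-\sum_iw_i^2}.$$

Here $c$ and $C$ depend only on $C_0$ and $\eta'$.

*Proof.* The bound on $t$ follows from $N\le t(1+\sum_i\lambda_i)$. Also $1-w_i\ge1/(1+C_0)$.

Let $g_i$ be the $i$th column of $G$, and let $Q_i$ be $Q$ computed without that column. The Sherman–Morrison formula gives

$$Qg_i=\frac{Q_ig_i}{1+\lambda_ig_i^TQ_ig_i}.\tag{A.5}$$

For $j=1,2$, interlacing gives $0\le\operatorname{tr}Q_i^j-\operatorname{tr}Q^j\le1$. Hence $\operatorname{Var}(\operatorname{tr}Q^j)=O(N)$ by the Efron–Stein inequality. Also $\operatorname{Var}(g_i^TQ_i^jg_i\mid Q_i)\le2N$. With $T_j=E\operatorname{tr}Q^j$, it follows that $g_i^TQ_i^jg_i=T_j+O(\sqrt N)$ in $L^2$.

Taking expectations in $N-\operatorname{tr}Q=\sum_i\lambda_ig_i^TQg_i$ and using (A.5) gives

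$$T_1+\sum_i\frac{\lambda_iT_1}{1+\lambda_iT_1}=N+O(\sqrt N).$$

The left side has slope at least one in $T_1$, so $T_1=t+O(\sqrt N)$. The bounded differences inequality, applied to the columns, proves the trace bound.

By (A.5) again, $E\,g_i^TQ^2g_i=(1-w_i)^2T_2+O(\sqrt N)$. Take expected traces in $Q-Q^2=QG\Lambda G^TQ$ and use $\lambda_i(1-w_i)^2=w_i(1-w_i)/t$. This gives

$$t-T_2=\frac{T_2}t\sum_iw_i(1-w_i)+O(\sqrt N),$$

and hence $T_2=t^2/(N-\sum_iw_i^2)+O(\sqrt N)$. Changing the sign of a column leaves $Q$ unchanged, so $E\,g_i^TQ^2g_j=0$ for $i\ne j$. Therefore

$$E\|QG\theta\|^2=\{1+O(N^{-1/2})\}\,t^2\,\frac{\sum_i(1-w_i)^2\theta_i^2}{N-\sum_iw_i^2}\asymp N\|\theta\|^2.$$

It remains to prove concentration. For large $C_1$, the convex set $\{\|G\|_{\rm op}\le C_1\sqrt N\}$ has probability at least $1-2e^{-N}$. On this set, the identity $dQ=-Q(dG\,\Lambda G^T+G\Lambda\,dG^T)Q$ shows that $\|QG\theta\|$ is $C\|\theta\|$-Lipschitz in the Frobenius norm.

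Apply Gaussian concentration to a Lipschitz extension. For any fixed $\eta''>0$, the variable $\|QG\theta\|$ is within $\eta''\sqrt N\|\theta\|$ of a constant with probability at least $1-Ce^{-cN}$. That constant is then at most $(1+o(1))(E\|QG\theta\|^2)^{1/2}+\eta''\sqrt N\|\theta\|$. Taking $\eta''$ small finishes the proof. $\square$

### Proof of Theorem 1

Extra observations can be ignored, so take $n=\lfloor(1-\alpha)n^*\rfloor$. We construct a prior with random edges and a random smooth interior.

*The edges.* Fix $K$ intervals of length $\lfloor s/K\rfloor$, spaced as $\Theta$ requires, with left endpoints $\tau_1,\dots,\tau_K$. Condition A allows this. Let $\beta^0$ equal a constant $a_0$ on these intervals, except at the points $\tau_k$, and zero elsewhere.

We choose $a_0$, a finite sequence $u=(u_0,\dots,u_{j_0})$ and an integer $k_0$ in one of two ways.

(a) If $v=a^2/(8L)$, take $j_0=0$, $u_0=a_0=(1+\eta)a$ and $k_0=K$.

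(b) Otherwise we are in Case III. The Szegő–Kolmogorov formula (Brockwell and Davis 1991, sec. 5.8) states that

$$\kappa=\inf\{\|c\|_\Sigma^2:\ c\in\ell^2(\mathbb Z),\ c_0=1,\ c_j=0\text{ for }j<0\}.\tag{A.6}$$

So there is a fixed finite sequence $u/a$ with $u_0=a$ and $\|u\|_\Sigma^2\le(1+\eta)\kappa a^2$. Take $a_0=2a+\max_j|u_j|$ and $k_0=\max\{1,\lfloor c\min(K,R^2/a^2)\rfloor\}$. Choose $c\le1$ so small that $k_0$ copies of $u$ have total roughness at most $\eta^2R^2/16$ for large $p$.

Form $k_0$ batches of $k_1=\lfloor K/k_0\rfloor$ intervals. Draw $B\in\{0,1\}^K$ independently across batches. In each batch, $B$ is zero with probability $1/2$, and otherwise has a single one at a uniform position. Leftover entries are zero. Let the $k$th column of the matrix $U$ be $u$ translated to start at $\tau_k$.

Put

$$L_0=\log(k_0/\delta),\qquad\Gamma(x)=\sqrt{2x+2\log k_1}+\sqrt{2x}.$$

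In (a), $\Gamma(L_0)^2=8L$. In (b), $\Gamma(L_0)^2\sim2(\sqrt L+\sqrt{L'})^2$.

Approximating $f$ uniformly by trigonometric polynomials approximates $\Sigma$ in operator norm by banded matrices. The supports of the columns of $U$ are separated by distances tending to infinity. Hence, in both (a) and (b),

$$U^T\Sigma U\preceq(1+o(1))\|u\|_\Sigma^2I\preceq(1+O(\eta))\,v\,\Gamma(L_0)^2I.\tag{A.7}$$

*The interior.* If $d\le\eta n^*$, set $g=0$. Otherwise, delete the first $j_0+1$ points of each interval. Consider the vectors that are clamped on the shortened intervals and $\Sigma$-orthogonal to the columns of $U$. Let $(\mu_i,\phi_i)$ be the eigenpairs of the roughness on this space, with the $\phi_i$ being $\Sigma$-orthonormal. The $K$ extra constraints do not affect (A.1) or (A.4). Put

$$w_i=\min(w_i^*,1-\eta),\qquad v'=(1-\eta)v,\qquad V_i=\frac{v'w_i}{1-w_i},\qquad g=\sum_i\sqrt{V_i}\,\xi_i\phi_i,$$

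where the $\xi_i$ are independent standard normals, independent of $B$. The prior is $\beta=\beta^0+UB+g$.

*The prior lies in $\Theta$ w.h.p.* This is immediate if $g=0$. Otherwise $\mu_iV_i\le v'\nu_*w_i^*(1-w_i^*)$. By (A.3), (A.4) and $K=o(d)$,

$$\sum_i\mu_iV_i\le(1-\eta+o(1))R^2,\qquad\max_i\mu_iV_i\le CR^2/d.$$

Bernstein's inequality gives $\|\Delta^mg\|^2\le(1-\eta/2)R^2$ with probability at least $1-e^{-cd}$. Since $\sqrt{1-\eta/2}+\eta/4\le1$, the roughness constraint holds.

By Lemma A.1, $\operatorname{Var}(g_j)\le C(v/\eta)\nu_*^{1/(2m)}\le Cvd/s$. Thus, by Condition A3,

$$P\big(\max_j|g_j|>\eta a\big)\le2p\exp(-cLs/d)=o(\delta).$$

So w.h.p. every nonzero coefficient is at least $a$, and $\beta\in\Theta$. Moreover, $\tau_k\in S$ exactly when $B_k=1$. The minimax error is therefore at least the Bayes error for recovering $B$, less $o(\delta)$.

*Information about $B$.* Let $G$ have the columns $X\phi_i$ for which $w_i>0$. It is standard Gaussian, has $O(n)$ columns, and is independent of $XU$. Given $X$ and $B$,

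$$Y\sim N(X\beta^0+XUB,\ M),\qquad M=\sigma^2I+G\operatorname{diag}(V_i)G^T.$$

We claim that $M\succeq c_1nvI$ with probability tending to one, where $c_1$ does not depend on $\eta$. This is clear if $\sigma^2/v\ge\alpha n^*/2$. Otherwise $d\ge n$. By (A.1), the number of weights $w_i\ge1/4$ is then

$$(1+o(1))(3/4)^{1/m}\frac{m+1}m\,d\ge(1+o(1))(3/2)^{1/m}n.$$

These indices have $V_i\ge v'/3$, and (G1) proves the claim.

Put $\sigma_1^2=\sigma^2+\eta nv$, and define $Q$ as in Lemma A.2 with $\lambda_i=V_i/\sigma_1^2\le1/(\eta^2n)$. The claim gives $M^{-1}\preceq(1+O(\eta))Q/\sigma_1^2$. With $t$ as in that lemma, $t_1=t/\sigma_1^2$ solves $F(t_1)=n$, where

$$F(x)=\sigma_1^2x+\sum_i\frac{V_ix}{1+V_ix}.$$

The function $F$ is increasing and concave, with $F(0)=0$. Whether or not $g=0$,

$$F(1/v')\ge\sigma^2/v+\sum_iw_i\ge(1-O(\eta))n^*>n.$$

Hence $t_1\le(1-\alpha)(1+O(\eta))/v$.

Now $XU$ is a standard Gaussian matrix times $(U^T\Sigma U)^{1/2}$, and $K=o(n)$. Lemma A.2, (G2) and (A.7) show that, with probability tending to one,

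$$\mathcal I:=U^TX^TM^{-1}XU\preceq(1-\alpha/2)\Gamma(L_0)^2I.\tag{A.8}$$

*Reduction to independent tests.* Define $x\ge0$ by

$$\sqrt{2x}=\big\{\sqrt{2L_0}-\alpha\Gamma(L_0)/8\big\}_+.$$

As a function of $\sqrt{2x}$, $\Gamma$ is 2-Lipschitz. So $\Gamma:=\Gamma(x)\ge(1-\alpha/4)\Gamma(L_0)$, and (A.8) implies $\mathcal I\preceq\Gamma^2I$.

Given such an $X$, a sufficient statistic for $B$ has law $N(\mathcal IB,\mathcal I)$. It can be simulated from $\zeta\sim N(\Gamma B,I)$ by adding independent $N(0,\mathcal I-\mathcal I^2/\Gamma^2)$ noise to $\mathcal I\zeta/\Gamma$. It is therefore enough to bound the error based on $\zeta$.

Put $T=\sqrt{2x+2\log k_1}$, so that $\Gamma T-\Gamma^2/2=\log k_1$. Within a batch, the likelihood ratio of "one nonzero entry" to "none" is

$$k_1^{-1}\sum_j\exp(\Gamma\zeta_j-\Gamma^2/2).$$

This is at least one when $\max_j\zeta_j\ge T$. The Bayes error in the batch is thus at least

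$$\tfrac12P_0\big(\max_j\zeta_j\ge T\big)\ge ck_1\Phi(-T)\ge ce^{-x}/\sqrt L.$$

The batches are independent, so

$$\inf_{\hat S}\sup_{\beta\in\Theta}P(\hat S\ne S)\ge(1-o(1))\big\{1-\exp(-ck_0e^{-x}/\sqrt L)\big\}-o(\delta).$$

If $x=0$, the right side is at least $c/\sqrt{\log p}\gg\delta$. If $x>0$, then $L_0-x\ge cL$, so $k_0e^{-x}\ge\delta e^{cL}$ and the right side is again $\gg\delta$.

In (a) we always have $x>0$. If also $\log(1/\delta)=o(\log K)$, the bound tends to one. $\square$

### Proof of Theorem 2

We need three further lemmas. They concern Steps 1–2, Step 3 and Step 4, respectively.

**Lemma A.3.** W.h.p., every block inside a group is flagged, and no block disjoint from $S$ is flagged.

*Proof.* Raskutti, Wainwright, and Yu (2010, Theorem 1) prove the following. If $\bar X$ has $N$ independent $N(0,\bar\Sigma)$ rows, then with probability at least $1-Ce^{-cN}$, for all $e\in\mathbb R^p$,

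$$\frac{\|\bar Xe\|}{\sqrt N}\ge\frac14\|\bar\Sigma^{1/2}e\|-9\Big(\max_j\bar\Sigma_{jj}\,\frac{\log p}N\Big)^{1/2}\|e\|_1.$$

Put $b=\Psi^T\beta$ and $e=\Psi^T(\tilde\beta-\beta)$. W.h.p. the noise vector in the first sample has norm at most $2\sigma\sqrt{n_1}$. For any index set $\mathcal T$, optimality of $\tilde\beta$ then gives

$$n_1^{-1/2}\|X_1\Psi e\|\le4\sigma+\lambda\big(2\|e_{\mathcal T}\|_1+2\|b_{\mathcal T^c}\|_1-\|e\|_1\big).$$

Combining this with the cited bound for $\bar X=X_1\Psi$, we get

$$\big(\sqrt{f_-}/4-2\lambda\sqrt{|\mathcal T|}\big)\|e\|\le4\sigma+2\lambda\|b_{\mathcal T^c}\|_1.\tag{A.9}$$

Let $H=C_2s\log p/n$. Let $\mathcal T$ contain the coefficients of the root, of the nodes containing an endpoint of a group, and of the nodes inside a group with length at least $H$. Then $|\mathcal T|\le C(K\log p+s/H)$. For large $C_2$, Condition A2 makes the bracket in (A.9) at least $\sqrt{f_-}/8$.

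All other nonzero coefficients belong to nodes $J$ inside a group with $|J|<H$. Subtract from $\beta_J$ the polynomial that matches its first $m$ entries, and sum differences $m$ times. This shows that the coefficients of $J$ have norm at most $|J|^m\|\Delta^m\beta_J\|$.

A level of the tree with node lengths of order $N$ has $O(s/N)$ such nodes. By the Cauchy–Schwarz inequality it contributes at most $C\sqrt s\,N^{m-1/2}R$ to $\|b_{\mathcal T^c}\|_1$. Summing over levels gives $\lambda^2\|b_{\mathcal T^c}\|_1^2\le CH^{2m}R^2$.

Since $n\ge n^*$, we have $\sigma^2\le nv$ and $R^2s^{2m}\le Cvn^{2m+1}$. Therefore, w.h.p.,

$$\varsigma^2:=\sigma^2+\|\tilde\beta-\beta\|_\Sigma^2\le Cnv(\log p)^{2m}.$$

Now condition on the first sample. A block average of $z-\beta$ is an average of $n_2$ independent centered products of two Gaussian variables. Their variances are $\varsigma^2$ and at most $1/(f_-\ell)$. By Bernstein's inequality, w.h.p. all these averages are bounded by $C\varsigma\sqrt{\log p/(n_2\ell)}$ in absolute value, and $\varsigma/2\le\hat\varsigma\le2\varsigma$.

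The flagging threshold therefore dominates the errors. Its square is at most $Cv=o(a^2)$, while the average of $\beta$ over a block inside a group has size at least $a$. $\square$

From now on, condition on the first two samples and assume the event of Lemma A.3. If $\beta=0$, the output is correct. Otherwise the runs correspond one-to-one to the groups, and each endpoint of a run is within $\ell$ of the true endpoint. Each core lies in a group, $\beta\in E$, and $\ell\le|Z|=O(K\ell)=o(n)$.

**Lemma A.4.** On an enlarged probability space, $\hat\beta_Z=\beta_Z+\rho\xi$, where $\xi\sim N(0,\Omega_{ZZ})$ and $\rho\ge0$ is random. W.h.p.,

$$\rho^2\le(1+\eta)\hat v,\qquad\hat v\le\frac{1+O(\eta)}{1+\alpha}\,v.$$

*Proof.* We have $\beta-\Pi\beta=\Omega_{\cdot Z}\Omega_{ZZ}^{-1}\beta_Z$. Write $\Pi\beta=\sum_i\theta_i\phi_i$ and $\gamma=\Omega_{ZZ}^{-1/2}\beta_Z$. Then

$$Y_3=A\gamma+G\theta+\varepsilon,\qquad\sum_i\mu_i\theta_i^2=q(\Pi\beta)\le R^2.$$

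Since each $\phi_i$ vanishes on $Z$, a covariance calculation shows that $A$ and $G$ are independent standard Gaussian matrices.

*All admissible $\nu$.* Put $e=Q(G\theta+\varepsilon)$. The pair $(Q,e)$ is independent of $A$. Profiling out $\theta$ in (3) gives

$$\hat\gamma-\gamma=(A^TQA)^{-1}A^Te,\qquad Y_3-A\hat\gamma-G\hat\theta=e-QA(\hat\gamma-\gamma).\tag{A.10}$$

Given $(Q,e)$, the variable $\|A^Te\|^2$ is distributed as $\|e\|^2\chi^2_{|Z|}$. Use (G2), the bound $\operatorname{tr}Q\ge\eta n$, and a union bound over the $p$ values of $\nu$. W.h.p., for all admissible $\nu$,

$$\|\hat\gamma-\gamma\|^2\le(1+\eta/4)|Z|\,\|e\|^2/(\operatorname{tr}Q)^2.$$

By (G1) and $|Z|=o(n)$, it follows that $\|QA(\hat\gamma-\gamma)\|=o(1)\|e\|$. Hence

$$\hat v=(1+o(1))\frac{\|e\|^2}{(\operatorname{tr}Q)^2},\qquad\|\hat\gamma-\gamma\|^2\le(1+\eta/2)|Z|\hat v.\tag{A.11}$$

Replace $A$ by $AO$, with $O$ orthogonal. By (A.10), every score (4) is unchanged, while $\hat\gamma-\gamma$ becomes $O^T(\hat\gamma-\gamma)$. So $\hat\gamma-\gamma$ is spherically symmetric even after $\nu$ has been selected.

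Multiply its direction by an independent $\chi_{|Z|}$ variable to obtain a standard normal vector $\zeta$. If $\hat\gamma=\gamma$, use an independent uniform direction. Then $\hat\gamma-\gamma=\rho\zeta$, and (A.11) together with concentration of $\chi^2_{|Z|}$ gives $\rho^2\le(1+\eta)\hat v$ w.h.p. Take $\xi=\Omega_{ZZ}^{1/2}\zeta$.

*One good $\nu$.* A minimizer $b$ in the definition of $q(c)$ can be chosen linearly in $c$. This map is injective, and $\|b\|_\Sigma\ge\|c\|_\Sigma$. The vectors clamped on the cores have codimension $O(K\ell)$ in $E$. By min–max and Lemma A.1, as $\mu\to0$,

$$\#\{i:\mu_i\le\mu\}\le(1+o(1))\frac s\pi\{f(0)\mu\}^{1/(2m)}+O(K\ell).$$

Define $\nu_*$ by (A.2) with $\max(d,1)$ in place of $d$, and take a grid value $\nu\in[\nu_*,(1+\eta)\nu_*]$. Put $d_2=2md/(2m+1)$. At most $3n$ weights are positive, and rounding increases each by at most $\eta$. So (A.3) and the upper-bound form of (A.4) give

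$$\sum_iw_i\le d+O(\eta)n,\qquad\sum_iw_i^2\le d_2+O(\eta)n,$$

$$\sum_i(1-w_i)^2\theta_i^2\le R^2/\nu\le v(d-d_2).$$

In particular, $t\ge\{\alpha/(1+\alpha)-O(\eta)\}n\ge3\eta n$.

To apply Lemma A.2, first project out the $n_0$ columns of $G$ with $w_i=1$. This leaves $N=n_3-n_0\ge t$ dimensions. Next, merge $\varepsilon$ and the columns with $w_i=0$ into one standard Gaussian column. It has $\lambda=0$ and coefficient $(\sigma^2+\sum_{w_i=0}\theta_i^2)^{1/2}$. The remaining columns have

$$\lambda_i=\frac{w_i}{t(1-w_i)}\le\frac1{\eta t}.$$

Our $t$ solves the equation in Lemma A.2. Therefore, w.h.p., this $\nu$ is admissible and

$$\frac{\|e\|^2}{(\operatorname{tr}Q)^2}\le(1+\eta)\frac{\sigma^2+\sum_i(1-w_i)^2\theta_i^2}{n_3-\sum_iw_i^2}\le(1+\eta)\,v\,\frac{n^*-d_2}{(1-O(\eta))n-d_2}.$$

The last fraction is at most $(1+O(\eta))n^*/n$. The selected $\nu$ minimizes $\hat v$, so (A.11) completes the proof. $\square$

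**Lemma A.5.** Fix $\eta>0$ and an integer $i_0$. For all sufficiently large $h$, the following holds for every $p$ and every window $W$ of Step 4. Let $\tau<k\le\tau+i_0$, and let $u\in\mathbb R^W$ vanish before $\tau$ and satisfy $u_j\ge1$ for $\tau\le j<k$. Then

$$\|u\|_{(k)}^2\ge(1-\eta)\kappa.$$

If also all correlations are nonnegative and $\|\Delta^m(u_k,\dots,u_{k+h-1})\|\le2/h$, then $\|u\|_{(k)}^2\ge1-\eta$.

*Proof.* By the Schur complement formula,

$$\|u\|_{(k)}^2=\min\{\|c\|_\Sigma^2:c\in\mathbb R^p,\ c_W=u\}.$$

Suppose that one of the assertions fails along a sequence $h\to\infty$. Extend the minimizers by zero and translate $\tau$ to $0$. They are bounded in $\ell^2(\mathbb Z)$, because $f\ge f_-$. Pass to a subsequence on which $i=k-\tau$ is constant and the minimizers converge weakly to some $c$.

The limit has $c_j=0$ for $j<0$ and $c_j\ge1$ for $0\le j<i$. By (A.6), $\|c\|_\Sigma^2\ge\kappa$.

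Under the extra assumptions, $c$ is a polynomial on $[i,\infty)$. Being square summable, it vanishes there. So $c$ is nonnegative, and nonnegative correlations give $\|c\|_\Sigma^2\ge c_0^2\ge1$.

In either situation this contradicts weak lower semicontinuity of the norm. $\square$

We can now prove the theorem. By symmetry, it is enough to treat the left edge $\tau$ of a group with positive coefficients, and to take union bounds over all edges. We show that $\tau$ passes a test and that no larger candidate does. On the event of Lemma A.4, we have $\rho^2\le v$ and $r_i\le a$.

*Distant candidates.* Each $\|\xi\|_{(k)}^2$ has a $\chi^2_{2h}$ distribution. There are $O(K\ell)$ windows, and $\ell\le2e^{(2m+2)L}$. The probability that any of these variables exceeds $(4m+8)L$ is thus at most $Ke^{-(2-o(1))L}=o(\delta)$. So w.h.p. $\rho\|\xi\|_{(k)}\le a\sqrt{m+2}$ for all $k$.

Choose $i_0>(1+\sqrt{m+2})^2/f_-$, and then choose $h\ge i_0$ by Lemma A.5. If $k>\tau+i_0$, the left half of the window contains at least $i_0$ coefficients of size at least $a$. The distance from $\beta_W$ to $\mathcal C_k^{(2)}$ is then at least $a\sqrt{f_-i_0}$, so $k$ passes neither test.

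*Nearby candidates.* Say that an edge has type 1 if Test 1 is in use and the first $2h$ coefficients of the group have roughness at most $a^2/h^2$. Otherwise it has type 2.

In Case I all edges have type 2. In Case II all have type 1 for large $p$. In Case III at most $\min(2K,h^2R^2/a^2)$ have type 2. In every case, the number of edges of type $i$ is at most $C\delta e^{L_i}$.

Since $L_i\ge\log\log p$, we have $P\{\chi^2_{2h}>2(1+\eta)L_i\}=o(e^{-L_i})$. Hence w.h.p. every edge of type $i$ satisfies

$$\rho\|\xi\|_{(k)}\le r_i\qquad\text{for }\tau\le k\le\tau+i_0.$$

For $k=\tau$ we have $\beta_W\in\mathcal C_\tau^{(i)}$, so the true edge passes Test $i$.

Suppose that some $k\in(\tau,\tau+i_0]$ passes Test $j$. Then there is $c\in\mathcal C_k^{(j)}$ with

$$\|\beta-c\|_{(k)}^2\le(r_i+r_j)^2\le\frac{1+O(\eta)}{1+\alpha}\,2v\big(\sqrt{L_i}+\sqrt{L_j}\big)^2.$$

By the definition of $v$, the quantity $2v(\sqrt{L_i}+\sqrt{L_j})^2$ is at most $a^2$ if $i=j=1$, and at most $\kappa a^2$ otherwise. Lemma A.5, applied to $u=(\beta_W-c)/a$, bounds the left side below by $(1-\eta)a^2$ and $(1-\eta)\kappa a^2$, respectively. For small $\eta$ this is a contradiction. Thus w.h.p. every edge is found exactly. $\square$

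### Proof of Proposition 1

Let $J_0$ be the set of indices at distance more than two from $S$, so that $|J_0|\ge p/2$ for large $p$. Put $T^2=(1-\vartheta)f_-(\log p)/4$. We first show that, with probability tending to one,

$$\max_{j\in J_0}|(X^Tr)_j|\ge T\|r\|\qquad\text{for all }r\in\mathbb R^n.\tag{A.12}$$

For a fixed unit vector $r$, we have $X^Tr\sim N(0,\Sigma)$ with $\Sigma\succeq f_-I$. By Anderson's inequality, the maximum in (A.12) is below $2T$ with probability at most

$$\exp\{-p\,\Phi(-2T/\sqrt{f_-})\}\le\exp\{-c'p^{(1+\vartheta)/2}/\sqrt{\log p}\}.$$

A $1/p$-net of the unit sphere has at most $(3p)^n$ points, and $n\log p=O(p^\vartheta\log^2p)$. Also, with probability tending to one, every column of $X$ has norm at most $p$. A union bound over the net proves (A.12).

Now suppose that a minimizer $\hat\beta$ of (1) has the correct signs, and put $r=Y-X\hat\beta$. With $D=(\Delta^2)^T\Delta^2$, the optimality conditions read

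$$X^Tr=\frac{n\lambda_1}2\,z+n\lambda_2D\hat\beta,\qquad z\in\partial\|\hat\beta\|_1.\tag{A.13}$$

The vector $D\hat\beta$ vanishes on $J_0$, so (A.12) gives $\|r\|\le n\lambda_1/(2T)$.

Number the points of the given group $1,\dots,N$, and assume without loss of generality that its sign is positive. Put

$$\psi_j=j(j+1)(N+1-j)(N+2-j)$$

on the group, and $\psi_j=0$ elsewhere. The quartic vanishes at $-1$, $0$, $N+1$ and $N+2$, so $(D\psi)_j=24$ throughout the group. Outside the group, $D\psi$ is nonzero only where $\hat\beta$ vanishes. Hence $\psi^TD\hat\beta\ge0$.

Multiplying (A.13) by $\psi^T$ gives $\|X\psi\|\,\|r\|\ge n\lambda_1\|\psi\|_1/2$. Together with the bound on $\|r\|$, this yields

$$\|X\psi\|^2\ge T^2\|\psi\|_1^2\ge c''N\log p\,\|\psi\|_\Sigma^2.$$

This event does not involve the tuning parameters. Since $\|X\psi\|^2/\|\psi\|_\Sigma^2\sim\chi_n^2$, its probability tends to zero when $n\le(c''/2)N\log p$. $\square$
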